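# Asymptotically Optimal Subspaces for Fitting Many Damped Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting $p$ damped exponentials to a long record becomes cheap once the record is projected onto a small subspace. That subspace is usually adapted to current estimates of the frequencies. Here we ask how large it must be if it is chosen once, knowing only that the nodes lie in a compact subset $E$ of the open unit disk, and must reach a linearized D-efficiency $\eta\in(0,1)$ for every configuration of nodes, clusters included. For records longer than an explicit multiple of $p$, we show that the least dimension is $2p\kappa+O(\sqrt p)$ as $p\to\infty$, where $\kappa$ is the mean of the upper envelope of the Poisson kernels of $E$. If $E$ is hyperbolically convex, then $\kappa=1+(\text{area}+\text{perimeter})/2\pi$. If $E$ also has a smooth boundary and $\eta\ge0.9$, the next term is $F_2^{-1}(\eta)\,\tau\,p^{1/3}$, where $F_2$ is the Tracy–Widom distribution and $\tau$ is a curvature integral. The lower bounds hold for all subspaces, and explicit Vandermonde subspaces attain them. For a disk centered at the origin, the second-order formula fails at sufficiently low efficiency.

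## 1. Introduction

A record of $n$ noisy samples

$$y_j=\sum_{k=1}^p a_kz_k^{\,j}+\text{noise},\qquad 0\le j<n,\qquad z_k=e^{\omega_k},$$

depends on only $q:=2p$ parameters, so it should be possible to discard most of it before fitting. The projected nonlinear least squares method of Hokanson [11] does this by keeping only the projection of $y$ onto a subspace $\mathcal W$. Under white Gaussian noise, the precision retained is measured by the linearized D-efficiency

$$\eta(\mathcal W,\mathcal J)=\frac{\det(J^*\Pi_{\mathcal W}J)}{\det(J^*J)}=\prod_{k=1}^q\cos^2\phi_k(\mathcal W,\mathcal J).\tag{1.1}$$

Here $J$ is the Jacobian of the model, $\mathcal J$ is its range, $\Pi_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$, and the $\phi_k$ are the subspace angles. In [11], $\mathcal W$ is the range of a Vandermonde matrix. Its nodes, called interpolation points, are the corners of boxes around the current frequency estimates. Each box is designed to be 95% efficient for one exponential. For several exponentials only a necessary condition is given, and the data are revisited whenever a new point is added.

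Here we ask what happens when all $p$ exponentials share a region and the data can be read only once. *How many linear measurements keep 95% efficiency wherever the nodes lie in the region, and can some other subspace do better than a Vandermonde subspace?*

To state this precisely, let $\mathcal V_n(\mu_1,\dots,\mu_m)$ be the span of the vectors $(\mu_i^{\,j})_{0\le j<n}$, where a node listed $d$ times also contributes its first $d-1$ derivatives. We allow $n=\infty$, in which case the ambient space is $\ell^2$. Put

$$\mathcal J_n(z):=\mathcal V_n(z_1,z_1,\dots,z_p,z_p).$$

For distinct nodes and nonzero amplitudes this is the range of the Jacobian, and it depends continuously on $z$. Fix a nonempty compact set $E$ in the open unit disk and define

$$\eta_n(\mathcal W):=\min_{z\in E^p}\eta(\mathcal W,\mathcal J_n(z)),\qquad m_n(p,\eta):=\min\{\dim\mathcal W:\eta_n(\mathcal W)\ge\eta\}.\tag{1.2}$$

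If $E$ has no isolated points, taking the infimum over distinct nodes gives the same value. We assume the record is long enough for the signals to decay:

$$4p\,\max_{z\in E}\frac{1+|z|}{1-|z|}\le n\le\infty.\tag{1.3}$$

Our answer, Theorem 5.4, has two parts. For every $E$ and every fixed $\eta\in(0,1)$,

$$m_n(p,\eta)=2p\kappa+O(\sqrt p),\qquad \kappa:=\frac1{2\pi}\int_0^{2\pi}\max_{z\in E}\frac{1-|z|^2}{|e^{i\theta}-z|^2}\,d\theta.\tag{1.4}$$

If $E$ is hyperbolically convex with smooth boundary and $0.9\le\eta<1$, then

$$m_n(p,\eta)=2p\left(1+\frac{\operatorname{Area}E+\operatorname{Per}E}{2\pi}\right)+F_2^{-1}(\eta)\,\frac{p^{1/3}}{2\pi}\oint_{\partial E}(1+k_g)^{2/3}\,dl+o(p^{1/3}).\tag{1.5}$$

Area, perimeter, arc length $dl$, and geodesic curvature $k_g$ refer to the metric $2|dz|/(1-|z|^2)$. The function $F_2$ is the Tracy–Widom distribution of random matrix theory, although problem (1.2) contains no randomness.

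The constants are derived in section 2, and section 3 converts efficiency into a Hankel determinant. Section 4 constructs Vandermonde subspaces that attain (1.4) and (1.5), so the closed form inner products of [11] remain available. Section 5 shows that no subspace does better to these orders. In this setting, that answers the question in [11, §8] of whether other subspaces improve on Vandermonde subspaces.

Choosing a fixed subspace for a region of parameters has several precedents. Beamspace methods compress array data while preserving the Cramér–Rao bound [2], and $n$-width results select rational bases for a region of poles [17]. The latter measure absolute error over a norm ball, whereas (1.1) demands relative accuracy on all of $\mathcal J$, however ill-conditioned its natural basis is. Envelopes of leverage scores, of which the integrand in (1.4) is an instance, give sampling bounds for Fourier-sparse signals up to constant or logarithmic factors [10]. Hokanson and Magruder [12] extend the adaptive approach to model reduction. The closest optimality result we know is due to Rasooli [18], who finds the maximin subspace of each even dimension for the frequency information of one undamped tone. On the probabilistic side, the Cauchy–Binet formula identifies the efficiency of the first $m$ samples, for a single cluster, with the Meixner probability whose Tracy–Widom limit was found by Johansson [13]. That result concerns one subspace and one configuration. To our knowledge, neither term of the optimum over all subspaces and all configurations was known.

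Throughout, $\langle f\rangle$ denotes the mean of $f$ over the circle, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Limits are taken as $p\to\infty$. Positive constants $c,C$ may depend on $E$ and on other fixed parameters, but not on $p$, $n$, or $z$.

## 2. A geometric perspective

In this section we express the constants in (1.4) and (1.5) through one function on the circle. Let

$$P_z(\theta):=\frac{1-|z|^2}{|e^{i\theta}-z|^2},\qquad h(\theta):=\max_{z\in E}P_z(\theta),\qquad\text{so that}\quad\kappa=\langle h\rangle.$$

The kernels $P_z$, $z\in E$, are uniformly positive, and their derivatives of each order are uniformly bounded. Hence $h$ is positive and Lipschitz, and $h''\ge-C$ as a distribution. Since $h''$ has total mass zero, $h'$ has bounded variation.

We call $E$ *smooth and convex* if it is hyperbolically convex, has nonempty interior, and is bounded by a $C^\infty$ curve. For such sets the envelope can be described exactly.

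**Lemma 2.1.** *Let $E$ be smooth and convex. For each $\alpha$, the maximum $h(\alpha)$ is attained at a unique point $b(\alpha)$, and $b$ is a diffeomorphism from the circle onto $\partial E$. Moreover, $h\,d\alpha=(1+k_g)\,dl$, and*

$$h(\alpha)-P_z(\alpha)\ge c\,|z-b(\alpha)|^2\qquad(z\in E),\tag{2.1}$$

$$h(\theta)-P_{b(\alpha)}(\theta)=\sigma(\alpha)^3(\theta-\alpha)^2+O(|\theta-\alpha|^3),\qquad \sigma:=\frac{h}{(2+2k_g)^{1/3}}.\tag{2.2}$$

*Proof.* Take $b\in\partial E$, and let its outward normal geodesic end at $e^{i\alpha}$. Let $\varphi$ be the disk automorphism with $\varphi(b)=0$ and $\varphi(e^{i\alpha})=1$. Writing $\varphi(e^{i\theta})=e^{i\psi}$, we have

$$P_z(\theta)=P_b(\theta)\,P_{\varphi(z)}(\psi),\qquad d\psi/d\theta=P_b(\theta).$$

By convexity, $\varphi(E)$ lies in $\operatorname{Re}v\le0$, where $P_v(0)\le1-|v|^2$. Since $|\varphi(z)|\ge|z-b|/2$, the point $b$ is the unique maximizer at $\alpha$, and (2.1) holds.

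In hyperbolic arc length $t$, the boundary of $\varphi(E)$ is $v(t)=it/2-k_gt^2/4+O(t^3)$. Therefore

$$\log P_{v(t)}(\psi)=t\psi-\tfrac12(1+k_g)t^2+O(|t|^3+|\psi|^3).$$

Each boundary point maximizes the kernel at the end of its own normal, so that endpoint is $\psi=(1+k_g)t+O(t^2)$. Thus $d\alpha/dl=(1+k_g)/h>0$, and the smooth injective map $b\mapsto\alpha$ is a diffeomorphism. The maximum of the expansion is $\psi^2/(2+2k_g)+O(\psi^3)$, which gives (2.2). ∎

Integrating, and using the Gauss–Bonnet formula $\oint k_g\,dl=2\pi+\operatorname{Area}E$, we obtain

$$\kappa=1+\frac{\operatorname{Area}E+\operatorname{Per}E}{2\pi},\qquad \langle\sigma\rangle q^{1/3}=\tau p^{1/3},\qquad\tau:=\frac1{2\pi}\oint(1+k_g)^{2/3}dl.\tag{2.3}$$

The formula for $\kappa$ extends to every compact convex set by approximation in the Hausdorff metric. The perimeter of a segment is then twice its length.

## 3. An operator perspective

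We next give three results that connect efficiency to Poisson kernels: an exact formula, a sufficient condition for high efficiency, and a reduction of finite records to infinite ones.

### 3.1. Efficiency as a Hankel determinant

Identify $x\in\ell^2$ with $\sum_j\bar x_j\zeta^j$ in the Hardy space $H^2\subset L^2(\mathbb T)$, and let $H_-:=L^2(\mathbb T)\ominus H^2$. This identification preserves angles. It sends $\mathcal V_\infty(\mu)$ to the model space $\mathcal K_\Theta:=H^2\ominus\Theta H^2$, where $\Theta$ is the Blaschke product with zeros $\mu_j$. Likewise $\mathcal J_\infty(z)$ becomes $\mathcal K_B$, where $B$ has a double zero at each $z_k$. On the circle, $u:=B\overline\Theta$ satisfies

$$\frac{du}{d\theta}=-i\Lambda u,\qquad \Lambda:=|\Theta'|-|B'|=\sum_{j=1}^mP_{\mu_j}-2\sum_{k=1}^pP_{z_k}.\tag{3.1}$$

The following identity is a version of the known relation between model spaces and Hankel operators; cf. [3, 5, 6].

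**Lemma 3.1.** *Let $\Gamma:=[\hat u(j+k+1)]_{j,k\ge0}$. Then $\eta(\mathcal K_\Theta,\mathcal K_B)=\det(I-\Gamma^*\Gamma)$.*

*Proof.* The sines of the angles are the singular values of $f\mapsto\Pi_{H^2}(\overline\Theta f)$ on $\mathcal K_B$. This map vanishes on $H_-$, so we may enlarge its domain to $H_-\oplus\mathcal K_B=BH_-$. Its matrix in the bases $B\zeta^{-k-1}$ and $\zeta^j$ is $\Gamma$. ∎

### 3.2. A sufficient condition

The next theorem bounds the loss of efficiency for any number of exponentials, with no assumption on their separation. Its proof uses an almost analytic extension in the manner of [9].

**Theorem 3.2.** *Let $u$ be smooth and unimodular, with $u'=-i\Lambda u$ and $\Lambda>0$. Then*

$$\sum_{l\ge1}l\,|\hat u(l)|^2\le\frac18\left\langle\frac{\Lambda'^2}{\Lambda^3}\right\rangle=\frac1{16}\left\langle\frac{\Lambda''}{\Lambda^2}\right\rangle.\tag{3.2}$$

*In particular, if the function $\Lambda$ in (3.1) is positive, the right side bounds $1-\eta(\mathcal V_\infty(\mu),\mathcal J_\infty(z))$.*

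*Proof.* For $y\ge0$ put $U(\theta,y):=u(\theta)e^{-y\Lambda(\theta)}$. Then $(\partial_y+i\partial_\theta)U=-iy\Lambda'U$. The $l$th Fourier coefficient of the left side is $U_l'-lU_l$, where $U_l(y)$ is that of $U$. For $l\ge1$,

$$|\hat u(l)|^2=\left|\int_0^\infty e^{-ly}(U_l'-lU_l)\,dy\right|^2\le\frac1{2l}\int_0^\infty|U_l'-lU_l|^2dy.$$

By Parseval's identity, the sum in (3.2) is at most

$$\frac12\Big\langle\Lambda'^2\int_0^\infty y^2e^{-2y\Lambda}dy\Big\rangle=\frac18\langle\Lambda'^2/\Lambda^3\rangle.$$

Integration by parts gives the second form. Finally, this sum equals $\|\Gamma\|_{\rm HS}^2=\sum_k\sin^2\phi_k$, which is at least $1-\eta$. ∎

### 3.3. Finite records

Regard $\mathbb C^n$ as a subspace of $\ell^2$, with orthogonal projector $\Pi_n$.

**Lemma 3.3.** *Assume (1.3). Uniformly over finite-dimensional $\mathcal W\subset\ell^2$,*

$$\eta_n(\Pi_n\mathcal W)\ge\eta_\infty(\mathcal W)-O(q^{-1/2}).$$

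*If $\mathcal W\subset\mathbb C^n$, then $\eta_n(\mathcal W)=\eta_\infty(\mathcal W)+O(q^{-1/2})$.*

*Proof.* For $\Theta=\zeta^n$ we have $\Lambda\ge q$ and $\Lambda'=O(q)$. Theorem 3.2 gives $\vartheta:=\eta(\mathbb C^n,\mathcal J_\infty(z))=1-O(1/q)$.

Represent a $q$-dimensional subspace $\mathcal J$ by the exterior product of an orthonormal basis. Then $\sqrt{\eta(\mathcal W,\mathcal J)}$ is the norm of the projection of this unit vector onto $\wedge^q\mathcal W$. With suitable phases, the vectors representing $\mathcal J_\infty$ and $\mathcal J_n=\Pi_n\mathcal J_\infty$ have inner product $\sqrt\vartheta$. Hence

$$\eta(\mathcal W,\mathcal J_n)=\eta(\mathcal W,\mathcal J_\infty)+O(q^{-1/2}).$$

Replacing $\mathcal W$ by $\Pi_n\mathcal W$ cannot decrease the left side, because $\Pi_{\Pi_n\mathcal W}\succeq\Pi_n\Pi_{\mathcal W}\Pi_n$. ∎

Since $\Pi_n\mathcal V_\infty(\mu)=\mathcal V_n(\mu)$, it suffices to work with $n=\infty$.

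## 4. A subspace for a whole region

Theorem 3.2 suggests choosing the interpolation points so that $\sum_jP_{\mu_j}$ follows the envelope $qh$. In this section we give such points and compute their efficiency.

### 4.1. Placing the interpolation points

Let $g$ be a periodic Lipschitz function with

$$cq\le g\le Cq,\qquad\operatorname{Var}(g')\le Cq,\qquad\langle g\rangle=m\in\mathbb N,\tag{4.1}$$

where $\operatorname{Var}$ is the total variation over a period. We place $m$ lightly damped points at its quantiles:

$$\mu_j:=re^{i\theta_j},\qquad r:=1-q^{-3/4},\qquad\int_0^{\theta_j}g\,d\theta=2\pi j,\qquad j=1,\dots,m.\tag{4.2}$$

Write $\mathcal W[g]:=\mathcal V_\infty(\mu)=\mathcal K_\Theta$. Lemma A.1 shows that

$$\big\||\Theta'|-g\big\|_\infty=O(q^{1/4}\log q),\qquad \big\|\,|\Theta'|''\big\|_{L^1}=O(q).\tag{4.3}$$

It also shows that the first estimate holds in the $C^1$ norm when $\|g''\|_\infty=O(q)$.

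**Theorem 4.1.** *Let $E$ be compact, and let $m=q\kappa+d$ be an integer with $\sqrt q\le d\le q$. For large $q$,*

$$\eta_\infty(\mathcal W[qh+d])\ge1-Cq/d^2.$$

*Proof.* For every $z\in E^p$ we have $|B'|\le qh$. Hence (4.3) gives $\Lambda\ge d/2$ and $\|\Lambda''\|_{L^1}=O(q)$. Apply the second form of (3.2). ∎

### 4.2. The Tracy–Widom limit

For smooth convex sets we can resolve the transition from low to high efficiency. Let $A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(s+x+y)$. We use the following facts from [20]. The operator $A_s$ is Hilbert–Schmidt with norm less than one, and

$$F_2(s):=\det(I-A_s^2)$$

is a continuous, strictly increasing distribution function. Consider dimensions

$$m=q\kappa+s_q\langle\sigma\rangle q^{1/3},\qquad s_q\to s\in\mathbb R.\tag{4.4}$$

**Theorem 4.2.** *Let $E$ be smooth and convex, let $m$ satisfy (4.4), and put $g:=qh+s_qq^{1/3}\sigma$. Then $\eta_\infty(\mathcal W[g])\to F_2(s)$.*

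*Proof.* Choose any $z\in E^p$ for each $p$. Put $D:=h-\frac1p\sum_kP_{z_k}\ge0$, and let $\alpha$ minimize $D$. By (2.1), for $|\theta-\alpha|\le\pi$,

$$2D(\theta)\ge D(\theta)+D(\alpha)\ge\frac cp\sum_k\big(|z_k-b(\theta)|^2+|z_k-b(\alpha)|^2\big)\ge c'(\theta-\alpha)^2.\tag{4.5}$$

Thus each configuration can approach the envelope near only one frequency. We magnify that frequency by setting

$$\delta:=\frac1{\sigma(\alpha)q^{1/3}},\qquad t_q:=\delta qD(\alpha),\qquad V(y):=\delta\Lambda(\alpha+\delta y),\qquad|y|\le\pi/\delta.$$

By (4.3), $\Lambda=qD+s_qq^{1/3}\sigma+o(q^{1/3})$ in $C^1$. Together with (4.5), $D'(\alpha)=0$, and $|D''|\le C$, this gives

$$V(y)\ge c(y^2+t_q)-C,\qquad|V'(y)|\le C(1+|y|).\tag{4.6}$$

Pass to a subsequence on which $t_q\to t\in[0,\infty]$. We claim that

$$\eta(\mathcal W[g],\mathcal J_\infty(z))\to F_2(s+t).\tag{4.7}$$

This implies the theorem, because $F_2(s+t)\ge F_2(s)$ and a cluster at a boundary point has $t=0$.

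If $t=\infty$, then eventually $\Lambda>0$. Theorem 3.2 and (4.6) give $\|\Gamma\|_{\rm HS}^2\le\frac1{16\pi}\int V'^2V^{-3}dy\to0$, which proves (4.7) in this case.

If $t<\infty$, then $D(\alpha)\to0$. By (2.1), the mean of $|z_k-b(\alpha)|$ tends to zero, so (2.2) gives $D''(\alpha)=2\sigma(\alpha)^3+o(1)$. Since $D'''$ is bounded, $V(y)\to y^2+s+t$ locally uniformly. The Fourier coefficients of $u$ are

$$\hat u(l)=u(\alpha)e^{-il\alpha}\,\delta\,G(l\delta),\qquad G(x):=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\exp\Big(-i\int_0^yV-ixy\Big)dy.$$

For bounded $x$ and large $Y$, one integration by parts and (4.6) bound the contribution of $|y|\ge Y$ by $O(Y^{-2})$. Hence $G(x)\to\operatorname{Ai}(x+s+t)$ locally uniformly.

Up to unitary diagonal factors and a zero summand, $\Gamma$ is the integral operator on $L^2(0,\infty)$ whose kernel equals $G((j+k+1)\delta)$ on the cell $[j\delta,(j+1)\delta)\times[k\delta,(k+1)\delta)$. This kernel converges locally uniformly to that of $A_{s+t}$.

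To control the tail, apply Theorem 3.2 to $\zeta^{-K}u$, for which $\Lambda$ becomes $\Lambda+K$. When $K\delta$ is large,

$$\sum_{l\ge2K}l|\hat u(l)|^2\le2\sum_{l>K}(l-K)|\hat u(l)|^2\le\frac1{8\pi}\int\frac{V'^2\,dy}{(V+K\delta)^3}=O\big((K\delta)^{-3/2}\big).$$

The operators therefore converge to $A_{s+t}$ in Hilbert–Schmidt norm, and Lemma 3.1 gives (4.7). ∎

## 5. Optimality among all subspaces

We now let $\mathcal W\subset H^2$ be an arbitrary subspace of dimension $m$. Our lower bounds test it only against clusters. For each $\alpha$, choose a maximizer $b(\alpha)\in E$ of $P_z(\alpha)$, and let $B_\alpha$ be the Blaschke product with a zero of order $q$ there. Define

$$N:=\Pi_{H^2\ominus\mathcal W},\qquad Q_\alpha:=\Pi_{B_\alpha H_-}=\Pi_{H_-}+\Pi_{\mathcal K_{B_\alpha}}.$$

### 5.1. Counting discarded directions

Fix a reference Blaschke product $\Theta$ of degree $m_0$. The numbers

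$$w_k:=\|N(\Theta\zeta^k)\|^2\in[0,1],\qquad k\in\mathbb Z,$$

measure how much of each vector in an orthonormal basis is discarded. Taking the trace of $N-\Pi_{\Theta H^2}=\Pi_{\mathcal K_\Theta}-\Pi_{\mathcal W}$ gives

$$\sum_{k<0}w_k-\sum_{k\ge0}(1-w_k)=m_0-m.\tag{5.1}$$

The next lemma is a trace comparison in the spirit of Landau [15]. It shows that an efficient subspace discards little at very negative indices.

**Lemma 5.1.** *Suppose $\eta_\infty(\mathcal W)\ge e^{-T}$. Let $0<\ell\le1$, and suppose that for every $\alpha$ we have $\big||\Theta'|-|B_\alpha'|\big|\le M$ on $|\theta-\alpha|\le\ell$. Then for every integer $K\ge1$,*

$$\sum_{k<-K}w_k\le\frac{12\pi T}{\ell}+\frac{12(M+1/\ell)^2}{K}.$$

*Proof.* Let $\chi_\alpha(\theta):=(1-|\theta-\alpha|/\ell)_+$. Let $X_\alpha$ be the contraction that projects onto $\overline{\operatorname{span}}\{\zeta^k:k<-K\}$ and then multiplies by $\Theta\chi_\alpha$. We have

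$$\|NQ_\alpha\|_{\rm HS}^2=\sum_k\sin^2\phi_k(\mathcal W,\mathcal K_{B_\alpha})\le T.$$

With $v:=\overline{B_\alpha}\Theta\chi_\alpha$, we also have

$$\|(I-Q_\alpha)X_\alpha\|_{\rm HS}^2=\sum_{l>K}(l-K)|\hat v(l)|^2\le\frac{\langle|v'|^2\rangle}{K}\le\frac{\ell(M+1/\ell)^2}{\pi K}.$$

Hence $\|NX_\alpha\|_{\rm HS}^2$ is at most twice the sum of these two bounds. On the other hand, its mean over $\alpha$ is

$$\sum_{k<-K}\sum_l|\hat\chi_0(l)|^2w_{k+l}\ge\frac{\langle\chi_0^2\rangle}2\sum_{k<-K}w_k=\frac{\ell}{6\pi}\sum_{k<-K}w_k.$$

Here we kept only $l\ge0$ and used that $|\hat\chi_0|$ is even. Comparing the two estimates proves the lemma. ∎

**Theorem 5.2.** *Let $E$ be compact and $q$ large. If $\eta_\infty(\mathcal W)\ge e^{-T}$, then $m\ge q\kappa-C\sqrt{q(1+T)}$, where $C$ depends only on $E$.*

*Proof.* We may assume $1+T\le q$. Take $m_0=\lceil q\kappa\rceil$, and obtain $\Theta$ from (4.2) with $g=qh+m_0-q\kappa$. Put $\ell=\sqrt{(1+T)/q}$ and $K=\lceil q\ell\rceil$.

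The function $h-P_{b(\alpha)}$ is uniformly Lipschitz and vanishes at $\alpha$, so (4.3) allows $M=Cq\ell$. By (5.1) and Lemma 5.1,

$$m_0-m\le K+\sum_{k<-K}w_k\le Cq\ell.\qquad∎$$

### 5.2. The second term

To obtain the exact second term, we first show that $N$, magnified and averaged over frequencies, converges to a Fourier multiplier with values in $[0,1]$. This is a semiclassical limit as in [16]. We then compare that multiplier with a sharp cutoff, using the tangent inequality for $\log\det$ that underlies the Kiefer–Wolfowitz equivalence theorem [14].

**Theorem 5.3.** *Let $E$ be smooth and convex, and let $m$ satisfy (4.4) with $s\ge-0.7$. Every sequence of $m$-dimensional subspaces satisfies $\limsup\eta_\infty(\mathcal W)\le F_2(s)$.*

*Proof.* Suppose $\eta_\infty(\mathcal W)\ge e^{-T}$ along a subsequence. We must show that $-T\le\log F_2(s)$. Take $\Theta$ from Theorem 4.2, so that $m_0=m$, and put $\varepsilon:=q^{-1/3}$. For functions on $\mathbb R$, $\hat f$ denotes the unitary Fourier transform.

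*Step 1: the limiting multiplier.* Define $U_\alpha:L^2(\mathbb R)\to L^2(\mathbb T)$ by

$$(U_\alpha f)(\theta):=\sqrt{2\pi/\varepsilon}\;\Theta(e^{i\theta})\,f\big((\theta-\alpha)/\varepsilon\big),\qquad|\theta-\alpha|<\pi.$$

Then $U_\alpha U_\alpha^*=I$. For $f\in C_c^\infty(\mathbb R)$ and small $\varepsilon$,

$$U_\alpha f=\sqrt\varepsilon\sum_k\hat f(\varepsilon k)e^{-ik\alpha}\,\Theta\zeta^k.\tag{5.2}$$

The family $N_q(\alpha):=U_\alpha^*NU_\alpha$ defines a positive contraction on $L^2(\mathbb T\times\mathbb R)$. Along a further subsequence it has a weak operator limit $\mathcal N$, which commutes with multiplication by functions of $\alpha$.

For $f\in C_c^\infty$ and fixed $y_0$, we eventually have $U_\alpha[f(\cdot-y_0)]=U_{\alpha+\varepsilon y_0}f$. Testing against continuous functions of $\alpha$ shows that $\mathcal N$ also commutes with translations of $\mathbb R$. After a Fourier transform in the second variable, $\mathcal N$ is therefore multiplication by a function $w(\alpha,\xi)\in[0,1]$. Write $\bar w(\xi):=\langle w(\cdot,\xi)\rangle$.

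*Step 2: the dimension constraint.* By (5.2), the mean over $\alpha$ of $(N_q(\alpha)f,f)$ is $\varepsilon\sum_k|\hat f(\varepsilon k)|^2w_k$. The functions $|\hat f|^2$ span a dense subspace of $L^1(\mathbb R)$, since they include all translates of an approximate identity. Hence the step functions $w_{\lfloor\xi/\varepsilon\rfloor}$ converge weak-$*$ to $\bar w$.

For fixed $R\ge1$, apply Lemma 5.1 with $\ell=R\varepsilon$ and $K=\lceil R^5/\varepsilon\rceil$. By (2.2) and (4.3) we may take $M=CR^2/\varepsilon$, which gives $\varepsilon\sum_{k<-K}w_k\le C/R$. Multiply (5.1) by $\varepsilon$, let $q\to\infty$, and then let $R\to\infty$. This yields

$$\int_0^\infty(1-\bar w)\,d\xi\le\int_{-\infty}^0\bar w\,d\xi<\infty.\tag{5.3}$$

*Step 3: the limiting Jacobian.* Fix $\alpha$, and write $\sigma=\sigma(\alpha)$ and $u=B_\alpha\overline\Theta$. By (2.2) and (4.3),

$$u(\alpha+\varepsilon y)/u(\alpha)\to u_\infty(y):=\exp\big(-i(\sigma^3y^3/3+s\sigma y)\big)$$

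locally uniformly. By (5.2), the projectors $U_\alpha^*\Pi_{\Theta H_-}U_\alpha$ converge weakly to the projector $\Pi_-$ onto functions with Fourier support in $(-\infty,0)$. The convergence is strong because the limit is a projector. Consequently

$$U_\alpha^*Q_\alpha U_\alpha\to u_\infty\Pi_-\overline{u_\infty}\quad\text{strongly}.\tag{5.4}$$

Let $\{e_i\}$ be a real orthonormal eigenbasis of $A_s^2$, with eigenvalues $\lambda_i\in[0,1)$. Put $\operatorname{Ai}_x(t):=\operatorname{Ai}(x+t)$ for $t>0$, and define $f_i=f_{i,\alpha}$ by

$$\hat f_i(\xi):=\sigma^{-1/2}\,(\operatorname{Ai}_{s+\xi/\sigma},e_i).$$

By the Fourier integral for $\operatorname{Ai}$, $f_i$ is $u_\infty$ times the function whose Fourier transform is $\sigma^{-1/2}e_i(-\xi/\sigma)\mathbf 1_{\xi<0}$. The $f_i$ are thus orthonormal and lie in the range of the limit in (5.4). Moreover,

$$\int_0^\infty|\hat f_i|^2d\xi=\|A_se_i\|^2=\lambda_i.\tag{5.5}$$

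*Step 4: comparison.* Since $N$ vanishes on $H_-$, the efficiency $\eta(\mathcal W,\mathcal K_{B_\alpha})$ is the determinant of $I-N$ compressed to any finite-dimensional space between $\mathcal K_{B_\alpha}$ and $B_\alpha H_-$. Hadamard's inequality therefore gives

$$e^{-T}\le\prod_{i=1}^d\big(1-(Nv_i,v_i)\big)$$

for all orthonormal $v_1,\dots,v_d\in B_\alpha H_-$. For fixed $d$, (5.4) and Gram–Schmidt let us take $v_i=U_\alpha f_i+o(1)$. Bounding $\log(1-x)$ by its tangent at $\lambda_i$, we obtain for each $\alpha$

$$-T\le\sum_{i=1}^d\left[\log(1-\lambda_i)-\frac{(N_q(\alpha)f_i,f_i)-\lambda_i}{1-\lambda_i}\right]+o(1).$$

Average over $\alpha$ with weight $\sigma/\langle\sigma\rangle$. Let $q\to\infty$, using dominated convergence and Step 1. Then let $d\to\infty$, using monotone convergence and $\sum_i\lambda_i<\infty$. With (5.5), the result is

$$-T\le\log F_2(s)-\frac1{\langle\sigma\rangle}\left\langle\int_{\mathbb R}\rho\Big(s+\frac{\xi}{\sigma(\alpha)}\Big)\big[w(\alpha,\xi)-\mathbf 1_{\xi>0}\big]d\xi\right\rangle,\tag{5.6}$$

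where $\rho(x):=\big((I-A_s^2)^{-1}\operatorname{Ai}_x,\operatorname{Ai}_x\big)$.

By Lemma B.1, the factor $\rho$ is at least $\rho(s)$ for $\xi<0$, where the bracket is nonnegative. It is at most $\rho(s)$ for $\xi>0$, where the bracket is nonpositive. The mean in (5.6) is therefore at least

$$\rho(s)\left[\int_{-\infty}^0\bar w\,d\xi-\int_0^\infty(1-\bar w)\,d\xi\right],$$

which is nonnegative by (5.3). ∎

### 5.3. The least dimension

We can now combine the upper and lower bounds.

**Theorem 5.4.** *Let $E$ be a nonempty compact subset of the open unit disk, let $n=n(p)$ satisfy (1.3), and fix $\eta\in(0,1)$. As $p\to\infty$:*

*(a) $m_n(p,\eta)=2p\kappa+O(\sqrt p)$.*

*(b) If $E$ is smooth and convex and $\eta\ge0.9$, then*

$$m_n(p,\eta)=2p\kappa+F_2^{-1}(\eta)\,\tau\,p^{1/3}+o(p^{1/3}),$$

*with $\kappa$ and $\tau$ given by (2.3).*

*In both cases, Vandermonde subspaces with interpolation points of the form (4.2) reach efficiency $\eta$ with a dimension obeying the same formula.*

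*Proof.* For (a), use Theorem 4.1 with $d$ a large multiple of $\sqrt q$, together with Theorem 5.2 and Lemma 3.3.

For (b), Lemma B.1 gives $s_0:=F_2^{-1}(\eta)>-0.7$. If $s>s_0$, Theorem 4.2 and Lemma 3.3 show that dimension (4.4) eventually suffices. If $-0.7\le s<s_0$, Theorem 5.3 and Lemma 3.3 show that it eventually does not. Smaller dimensions then fail too, since enlarging a subspace cannot decrease (1.1). Let $s\to s_0$. ∎

### 5.4. Low efficiencies

The constant $0.9$ is not optimized, but some restriction is necessary.

**Proposition 5.5.** *If $E$ is a disk of positive radius centered at the origin, the formula in Theorem 5.4(b) fails for all sufficiently small $\eta$.*

*Proof.* Here $\sigma$ is constant. Let $m$ satisfy (4.4) with $s<0$, and put $K:=\lfloor|s|\sigma q^{1/3}\rfloor$. Take $\Theta$ from Theorem 4.2 for dimension $m-K$, which corresponds to the parameter $2s$. Spend the remaining dimensions on every second basis vector:

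$$\mathcal W:=\mathcal K_\Theta\oplus\operatorname{span}\{\Theta\zeta^{2j}:0\le j<K\}.$$

As in Lemma 3.1, the efficiency is $\det(I-\Gamma^*\Xi\Gamma)$, where $\Xi$ projects onto the unused coordinates. In the cell representation from the proof of Theorem 4.2, $\Xi$ converges weakly to multiplication by $1/2$ on $(0,2|s|)$ and by $1$ elsewhere. Along subsequences, $\Gamma\to A_{2s+t}$ in Hilbert–Schmidt norm, where $t\in[0,\infty]$ and $A_\infty=0$. Since $A_t^2=\int_t^\infty\operatorname{Ai}_x\operatorname{Ai}_x^*dx$ decreases with $t$, every limiting efficiency is

$$\det\big(I-\tfrac12A_{2s+t}^2-\tfrac12A_t^2\big)\ge\det\big(I-\tfrac12A_{2s}^2-\tfrac12A_0^2\big).$$

By the formulas in Appendix B, the operator subtracted on the right has norm at most $0.56$ and trace $O(|s|^{3/2})$ as $s\to-\infty$. The determinant is thus at least $\exp(-C|s|^{3/2})$.

In contrast, $\log F_2(s)\sim-|s|^3/12$ [8, 20]. For small $\eta$, the choice $s=2F_2^{-1}(\eta)$ therefore reaches efficiency $\eta$ with a strictly smaller second term than (b) predicts. Lemma 3.3 transfers this to finite $n$. ∎

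## 6. Three examples

We evaluate the constants for three natural regions. Part (b) of Theorem 5.4 applies to the first, and part (a) to all three.

**A disk.** For hyperbolic radius $R$, (2.3) gives

$$\kappa=e^R,\qquad\tau=e^{2R/3}(\sinh R)^{1/3}.$$

These agree with the centering and scale in [13, Thm. 1.2]. Since $F_2^{-1}(0.95)\approx-0.23$, the second term is negative at the 95% target.

**Real decays.** Let $E=[e^{-\gamma_2},e^{-\gamma_1}]$ with $0<\gamma_1<\gamma_2$. This is a geodesic segment, so

$$\kappa=1+\frac1\pi\log\frac{\tanh(\gamma_2/2)}{\tanh(\gamma_1/2)}.$$

For finely sampled data, each additional decade of possible decay rates costs $2\log(10)/\pi\approx1.47$ measurements per exponential.

**A box.** Let $-\operatorname{Re}\omega$ range over $[\gamma_1,\gamma_2]$ and $\operatorname{Im}\omega$ over an interval of length $\beta$. As $\gamma_1,\gamma_2,\beta\to0$ in fixed ratios, the rescaled kernels $P_z$ tend to the half-plane kernels $2\gamma/(\gamma^2+x^2)$. Integrating their envelope gives

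$$\kappa\to1+\frac1\pi\left(\frac\beta{\gamma_1}+\log\frac{\gamma_2}{\gamma_1}\right).$$

The small boxes of the 95% partition in [11, §5.2] have $\gamma_2/\gamma_1\approx2$ and $\beta/\gamma_1\approx2\pi/2.972$, so $\kappa\approx1.89$. That construction uses four points for one exponential in a box. For many exponentials placed anywhere in the same box, about $3.8$ points per exponential are necessary and sufficient.

## 7. Discussion

We have determined the asymptotic size of a subspace that must be chosen before the frequencies are known. Knowing only a convex region multiplies the ideal dimension $2p$ by $1+(\operatorname{Area}+\operatorname{Per})/2\pi$, and the target efficiency affects only lower order terms. Vandermonde subspaces are optimal to first order for every compact region. They are optimal to second order for smooth convex regions at efficiencies of at least 90%. These statements concern linearized efficiency relative to the full data as $p\to\infty$. They do not address the conditioning of the fit or the best points for small $p$.

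Several questions remain. What is the least efficiency at which (1.5) holds, and what replaces it below that value? What is the second term for regions with corners? For real decays a cluster touches the envelope at two frequencies, which suggests, although we have not proved it, that $F_2$ should be replaced by $F_2^2$. Finally, what happens when (1.3) fails, as it does for undamped signals, so that the record length enters the leading term?

## Appendix A. Sums of Poisson kernels

This appendix proves the estimates used in section 4.1.

**Lemma A.1.** *Under (4.1) and (4.2), estimate (4.3) holds. If also $\|g''\|_\infty=O(q)$, then $\big\||\Theta'|-g\big\|_{C^1}=O(q^{1/4}\log q)$.*

*Proof.* We have

$$|\Theta'|=\sum_lr^{|l|}S_le^{il\theta},\qquad S_l:=\sum_je^{-il\theta_j}.$$

Put $\Phi(\theta):=\int_0^\theta g$. Poisson summation for the $C^1$, $2\pi m$-periodic function $e^{-il\Phi^{-1}}$ gives

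$$S_l=\sum_k\langle ge^{i(k\Phi-l\theta)}\rangle=\hat g(l)+\sum_{k\ne0}\frac lk\langle e^{i(k\Phi-l\theta)}\rangle.$$

Suppose $|l|\le\frac12\min g$ and $k\ne0$. Then $\lambda:=kg-l$ satisfies $|\lambda|\ge c|k|q$. Two integrations by parts bound the last mean by $\operatorname{Var}(\lambda'/\lambda^3)=O((kq)^{-2})$. Hence $S_l-\hat g(l)=O(|l|/q^2)$.

For the remaining $l$ we use $|S_l-\hat g(l)|\le2m$. The factor $r^{|l|}$ makes their total contribution smaller than every power of $q$, even after two differentiations. Thus $e:=|\Theta'|-P_r*g$ satisfies

$$\|e^{(i)}\|_\infty=O\big(q^{-2}(1-r)^{-i-2}\big)=O\big(q^{(3i-2)/4}\big),\qquad i=0,1,2.$$

Finally, $\|(P_r*g)''\|_{L^1}\le\operatorname{Var}(g')$, and every Lipschitz $f$ satisfies

$$\|P_r*f-f\|_\infty\le C\operatorname{Lip}(f)\,(1-r)\log\frac1{1-r}.$$

Apply this to $f=g$ and, for the last assertion, to $f=g'$. ∎

## Appendix B. An Airy inequality

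The following lemma is the only place where the proof of Theorem 5.3 uses $s\ge-0.7$.

**Lemma B.1.** *Let $s\ge-0.7$ and $\rho(x)=\big((I-A_s^2)^{-1}\operatorname{Ai}_x,\operatorname{Ai}_x\big)$. Then $\rho(x)\ge\rho(s)$ for $x\le s$, and $\rho(x)\le\rho(s)$ for $x\ge s$. Moreover, $F_2(-0.7)<0.9$.*

*Proof.* The function $\operatorname{Ai}$ is positive and decreasing on $[-1,\infty)$ [1, §10.4]. In particular, $A_s$ has a positive kernel. Every term of

$$\rho(x)=\sum_{j\ge0}(A_s^{2j}\operatorname{Ai}_x,\operatorname{Ai}_x)$$

is therefore decreasing on $[-1,\infty)$, which settles the case $x\ge-1$.

For $x<-1$ we use the identities

$$\|\operatorname{Ai}_x\|^2=\operatorname{Ai}'(x)^2-x\operatorname{Ai}(x)^2,$$

$$\|A_s\|_{\rm HS}^2=\tfrac13\big(2s^2\operatorname{Ai}(s)^2-2s\operatorname{Ai}'(s)^2-\operatorname{Ai}(s)\operatorname{Ai}'(s)\big).$$

Both follow by differentiation, and both sides are decreasing functions. The tabulated values $\operatorname{Ai}(-0.7)=0.51100$, $\operatorname{Ai}'(-0.7)=-0.14464$, and $\operatorname{Ai}(-1)=0.53556$ [1, Table 10.11] give

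$$\|\operatorname{Ai}_{-0.7}\|^2<0.21,\qquad0.11<\|A_{-0.7}\|_{\rm HS}^2<0.12,\qquad\|\operatorname{Ai}_{-1}\|^2>0.28.$$

Hence, for $x<-1$,

$$\rho(s)\le\frac{0.21}{0.88}<0.28<\|\operatorname{Ai}_x\|^2\le\rho(x).$$

Finally, $F_2(-0.7)\le\exp(-\|A_{-0.7}\|_{\rm HS}^2)<e^{-0.11}<0.9$. ∎

Two further ideas used above deserve credit. Airy asymptotics for the coefficients of powers of a single Blaschke factor, a special case of the limit in section 4.2, appear in [4, 19]. Comparing two model spaces through the difference of their phase derivatives, as in (3.1), is central to the Beurling–Malliavin theory of Makarov and Poltoratski [7].
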